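# Almost Everywhere Convergence of the Newton and Jarratt Methods for Two Quadratic Equations with Four Real Solutions in Nonconvex Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barna's theorem says that Newton's method converges from almost every real starting point for a polynomial whose zeros are all real. We study the corresponding question for two real quadratic equations in two unknowns with four real solutions. If one solution lies inside the triangle formed by the other three, then Newton's method and Jarratt's fourth-order method converge from almost every starting point, with no damping and no smallness condition. In this case the number of iterations has an exponential tail, and the divergence set and the basin boundaries have upper box-counting dimension less than two in every bounded region. The proof constructs an explicit density that is decreased by the transfer operator of the Newton map. The geometric condition cannot be dropped: arbitrarily close to the uncoupled system $x^2=y^2=1$ there are open sets of quadratic systems, with four real solutions in convex position, for which both methods have attracting cycles.

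**Keywords:** Newton's method; Jarratt's method; global convergence; basins of attraction; Barna's theorem; box-counting dimension

**MSC:** 65H10; 37N30; 37C40

## 1. Introduction

Iterative methods for a nonlinear system

$$F(x)=0 \tag{1}$$

have precise guarantees near a solution and few elsewhere. We consider Newton's method and the method of Jarratt [1], given by the maps

$$N(x)=x-F'(x)^{-1}F(x), \tag{2}$$

$$J(x)=x-\tfrac12\big(3F'(y)-F'(x)\big)^{-1}\big(3F'(y)+F'(x)\big)F'(x)^{-1}F(x), \tag{3}$$

where $y=x-\frac23F'(x)^{-1}F(x)$. The map (3) consists of the first two substeps of the sixth-order family of Kansal et al. [2] at the parameter value $p=1$.

Suppose that $F$ has degree at most two. Put $w=N(x)$ and $\delta=x-w$. Then $3F'(y)-F'(x)=2F'(w)$ and $F(w)=\frac12(F'(x)-F'(w))\delta$, and substitution in (3) gives

$$J=N\circ N. \tag{4}$$

The *divergence set* $E$ consists of the starting points whose orbit breaks down or does not converge to a solution. When the solutions are simple, $E$ is the same for both methods by (4), and it contains the boundaries of all basins of attraction.

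Argyros, Shakhno and Shakhov [3] proved local and semi-local convergence theorems for the family of [2]. They also explored the global behavior of one of its members, by estimating box-counting dimensions of divergence sets and basin boundaries for three planar systems. Their most stable example is a pair of ellipses with four real intersection points. It is equivalent to the uncoupled system $x^2=y^2=1$, a standard test in stability studies [4].

In one real variable, Barna [5] proved that $E$ has measure zero for Newton's method if all zeros of the polynomial are real. Over the complex numbers, McMullen [6] showed that no rational iteration in one variable is generally convergent in degree four or more. Reinke, Schleicher and Stoll [7] found attracting cycles for the Weierstrass method, which is Newton's method for a special system. Hubbard and Papadopol [8] studied Newton's method for two quadratic equations in $\mathbb C^2$.

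For real planar systems with only real solutions, De Leo [9,10] conjectured a version of Barna's theorem on the basis of experiments. We know of no earlier proof of almost everywhere convergence on an open set of such systems with two nonlinear equations.

**Motivation**

- $(P_1)$ Local and semi-local theorems do not tell whether a typical starting point leads to a solution.
- $(P_2)$ They do not bound the number of iterations needed from such a point.
- $(P_3)$ Dimensions measured on a grid cannot exclude a divergence set of positive area.
- $(P_4)$ It is unclear whether the good behavior on an uncoupled test system survives weak coupling.

**Novelty**

We answer these questions for methods (2) and (3) and for two quadratic equations with four real solutions. Items $(P_1')$–$(P_3')$ assume that one solution lies inside the triangle of the other three. This is an open condition, and it covers every configuration that is not a convex quadrilateral.

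- $(P_1')$ Both methods converge from almost every starting point (Theorem 1).
- $(P_2')$ The measure of the starting points that need more than $n$ steps to approach a solution decays exponentially in $n$ (Theorem 1).
- $(P_3')$ Bounded parts of $E$ have upper box-counting dimension less than two (Theorem 1).
- $(P_4')$ Arbitrarily weak coupling of $x^2=y^2=1$ can create attracting cycles (Theorem 2). Thus the conjectured planar version of Barna's theorem can fail in the convex case.

The invariant lines of $N$ and the description of its preimages by square roots appear in [8]. Proving almost everywhere convergence by means of a density goes back to Rantzer [11] and, in discrete time, to Vaidya and Mehta [12]. Our density is built from logarithmic two-forms; see [13] for maps that preserve such forms. The proof of Theorem 2 is in the spirit of the creation of sinks at tangencies [14].

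Section 2 treats solutions in nonconvex position, and Section 3 constructs the attracting cycles. Section 4 gives examples and Section 5 concludes.

## 2. Global Analysis of Convergence

Suppose:

- $(H_1)$ The components of $F:\mathbb R^2\to\mathbb R^2$ are polynomials of degree at most two, and $F$ has exactly four real zeros $P_0,P_1,P_2,P_3$.
- $(H_2)$ The point $P_0$ lies in the interior of the triangle $P_1P_2P_3$.

**Remark 1.** The components of $F$ form a basis of the two-dimensional space of polynomials of degree at most two that vanish at the four zeros. The map $N$ does not depend on the choice of this basis, and it commutes with affine changes of variables. Below, $c$ and $C$ denote positive constants that may change from line to line.

### 2.1. Coordinates

Write $P_0=\mu_1P_1+\mu_2P_2+\mu_3P_3$ with $\mu_i>0$ and $\mu_1+\mu_2+\mu_3=1$, and put $\mu_0=-1$. Sums over $m$ run from $0$ to $3$, so $\sum\mu_m=0$.

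Let $b_1,b_2,b_3$ be the barycentric coordinates of the triangle. Define affine functions $\zeta_0,\dots,\zeta_3$ by $\sum\zeta_m=0$ and $\zeta_i-\zeta_0=b_i/\mu_i$. They identify the plane with

$$\Big\{\zeta\in\mathbb R^4:\ \sum\zeta_m=0,\ \sum\mu_m\zeta_m=1\Big\}.$$

The zero $P_m$ is the unique point at which the three coordinates other than $\zeta_m$ coincide.

For $\{i,j,k,l\}=\{0,1,2,3\}$, the line $\Lambda_{ij}=\{\zeta_i=\zeta_j\}$ passes through $P_k$ and $P_l$. Let $\Lambda$ be the union of these six lines. The products $f_{ij}=(\zeta_i-\zeta_j)(\zeta_k-\zeta_l)$ span the space of Remark 1.

Define

$$D=\sum\mu_m\zeta_m^2,\qquad G_m=\zeta_m+\frac D2,\qquad \Pi_m=\prod_{i\ne m}(\zeta_m-\zeta_i).$$

Then

$$\sum G_m=2D,\qquad \sum\mu_mG_m=1,\qquad \sum\mu_mG_m^2=2D. \tag{5}$$

At $P_i$, these relations give $G_m=0$ for $m\ne i$ and $D=1/(2\mu_i)$.

**Lemma 1.** *The plane can be identified with $\mathbb C$, and the basis of Remark 1 chosen, so that $F(z)=z^2+\alpha z+\beta\bar z+\gamma$ and each $G_m-|z|^2$ is affine. Put $M=|F|$. Then $\det F'=2D$ and*

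$$G_m^2-M^2=\mu_m\Pi_m. \tag{6}$$

*If $D(z)\ne0$ and $w=N(z)$, then*

$$F(w)=(w-z)^2,\qquad \det N'(z)=\frac{2M(w)}{D(z)}, \tag{7}$$

$$G_m(w)-M(w)=\frac{G_m(z)^2-M(z)^2}{2D(z)}. \tag{8}$$

**Proof.** *The normal form.* Direction vectors $v$ satisfy $\sum v_m=\sum\mu_mv_m=0$. Put $\langle v,v'\rangle=\frac12\sum\mu_mv_mv_m'$. This is an inner product, because $2\langle v,v\rangle=\sum_{i\ge1}\mu_i(v_i-v_0)^2$.

Its value does not change if a constant is added to all entries of $v$ or of $v'$. Hence it vanishes when $v_i=v_j$ and $v'_k=v'_l$. So $\Lambda_{ij}\perp\Lambda_{kl}$, and the quadratic part of $f_{ij}$ is harmonic.

No nonzero affine function vanishes at all four zeros. We can therefore choose a basis with quadratic parts $\operatorname{Re}z^2$ and $\operatorname{Im}z^2$, where $z$ is an isometric complex coordinate. The quadratic part of $D$ is then $2|z|^2$.

*The Jacobian of $F$.* Since $D(P_0)<0$, the set $\{D=0\}$ is a circle. At a point of this circle, the vector $(\zeta_m^2)_m$ minus its mean is a direction vector, and it is nonzero except at finitely many points. The derivative of $f_{ij}$ along it is $f_{ij}\sum\zeta_m=0$.

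Thus $\det F'=|2z+\alpha|^2-|\beta|^2$ vanishes on the circle. It has the same quadratic part as $2D$, so the two are equal. In particular, the four zeros are simple.

*Proof of (6).* Let $\chi(X)=\prod(X-G_m)$. Expanding at $X=\infty$ and using (5), we find

$$\chi(X)\sum\frac{\mu_m}{X-G_m}=X^2-W, \tag{9}$$

where $W$ is independent of $X$. Setting $X=G_m$ gives $W=G_m^2-\mu_m\Pi_m$.

Hence $W-M^2$ is a polynomial of degree at most three. It vanishes to second order at each $P_i$, as one sees by taking $m\ne i$. It therefore vanishes on all six lines, and so $W=M^2$.

Off $\Lambda$, we have $M>0$ and $\chi(\pm M)\ne0$. Setting $X=\pm M$ in (9) gives

$$\sum\frac{\mu_m}{G_m-M}=0,\qquad \sum\frac{\mu_m}{G_m^2-M^2}=0. \tag{10}$$

*Proof of (7).* By (5), there is a point $w$ with

$$\zeta_m(w)=\frac{G_m^2}{2D}+\text{const}=\frac{\zeta_m}2+\frac{\zeta_m^2}{2D}+\text{const}. \tag{11}$$

Here the right-hand sides are evaluated at $z$, and the constants are independent of $m$.

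Passing from $z$ to $w$ multiplies $\zeta_i-\zeta_j$ by $(G_i+G_j)/(2D)$ and multiplies $\zeta_k-\zeta_l$ by $(G_k+G_l)/(2D)$. These factors add up to one, so the linearization of $f_{ij}$ at $z$ vanishes at $w$. Thus $w=N(z)$.

Taylor's formula gives $F(w)=(w-z)^2$. Differentiating $F(z)+F'(z)(w-z)=0$ gives $F'(z)N'(z)v=2(z-w)v$, and (7) follows.

*Proof of (8).* By (11), the rational function

$$X_0(z)=G_m(w)-\frac{G_m(z)^2-M(z)^2}{2D(z)}$$

is independent of $m$. For generic $z$, the second identity in (10) gives $\sum\mu_m/(G_m(w)-X_0)=0$. Applying (9) at $w$, we obtain $X_0^2=M(w)^2=|w-z|^4$.

Both $X_0$ and $|w-z|^2$ are rational functions on $\mathbb R^2$, so $X_0=\pm|w-z|^2$ with one sign throughout. As $z\to\infty$, (11) gives $w=z/2+O(1)$, and then (6) gives $X_0=|z|^2/4+O(|z|)$. The sign is therefore positive. $\square$

By (7), a point $w$ has at most two preimages, and they are among the points $w\pm\sqrt{F(w)}$. By (11), the lines $\Lambda_{ij}$ are invariant.

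Next, define the open triangle $\Delta=\{\zeta_0+\zeta_i<0,\ i=1,2,3\}$, which contains $P_0$.

**Lemma 2.** *The map $N$ sends $\Delta$ into itself, and $N^n\to P_0$ uniformly on $\Delta$.*

**Proof.** Put $u_i=-(\zeta_0+\zeta_i)$. For $\{i,j,k\}=\{1,2,3\}$ we have

$$\zeta_i-\zeta_0=u_j+u_k,\qquad \zeta_0^2+\zeta_i^2-\zeta_j^2-\zeta_k^2=2u_ju_k.$$

It follows that $\sum_i(1-\mu_i)u_i=1$ and $D=-\sum_i(1-\mu_i)u_ju_k$. Thus $D<0$ on $\Delta$, and (11) becomes

$$u_i(w)=\frac12\Big(u_i+\frac\lambda{u_i}\Big),\qquad \lambda=\Big(\sum_i\frac{1-\mu_i}{u_i}\Big)^{-1}>0.$$

So $\Delta$ is invariant.

Since $\sum_i(1-\mu_i)=2$, we have $\max u_i\ge\frac12$ and $\lambda\ge\frac12\min u_i$. One step therefore takes both the smallest and the largest coordinate to at least $\frac14$. After two steps all three are at least $\frac18$. The coordinates are also bounded above on $\Delta$, so $R=\max u_i/\min u_i$ is bounded on $N^2(\Delta)$.

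Finally, $\sqrt\lambda$ lies between $\min u_i$ and $\max u_i$. Hence $R(w)\le\frac12(R+1/R)$, and $R\to1$ uniformly. $\square$

### 2.2. A Density That Decreases

Let $\sigma_m=\operatorname{sign}\mu_m$. Off $\Lambda$, define

$$r_m=\frac{G_m+M}{2M},\qquad \rho_m=\frac1{|G_m^2-M^2|}=\frac1{4M^2|r_m(r_m-1)|},$$

$$\rho=\rho_1+\rho_2+\rho_3-\rho_0=\sum\frac1{\mu_m|\Pi_m|}.$$

By (10), $\rho_0\le\sum_{i\ge1}\mu_i\rho_i$. Therefore

$$c\sum\rho_m\le\rho\le\sum\rho_m. \tag{12}$$

Define the function $\vartheta$ by

$$\vartheta\rho=\sum\sigma_m|r_m|\rho_m=\sum\frac{\sigma_m}{2M|G_m-M|}. \tag{13}$$

It is positive by the first identity in (10). If $N(z)=w\notin\Lambda$, then (7) and (8) give

$$\frac{\rho_m(z)}{|\det N'(z)|}=\frac1{4M(w)\,|G_m(w)-M(w)|},\qquad \frac{\rho(z)}{|\det N'(z)|}=\frac12\,\vartheta(w)\rho(w). \tag{14}$$

So the two preimages of $w$ together bring the density $\vartheta(w)\rho(w)$ to $w$. The next inequality is the key step.

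**Lemma 3.** *We have $\vartheta<1$ outside $\Delta\cup\Lambda$.*

**Proof.** By (13),

$$4M^2(1-\vartheta)\rho=S:=\varphi(r_1)+\varphi(r_2)+\varphi(r_3)-\varphi(r_0),\qquad \varphi(r)=\frac{1-|r|}{|r(r-1)|}.$$

Here $\varphi(r)=1/r$ for $0<r<1$ and $\varphi(r)=-1/r$ for $r>1$. For $s>0$ we have $\varphi(-s)=1/s-2/(1+s)$.

The numbers $r_m$ are distinct and are ordered in the same way as the $\zeta_m$. Relabel so that $r_1<r_2<r_3$. Since $\sum_{i\ge1}\mu_i(\zeta_i-\zeta_0)=1$, the number $r_0$ is not the largest.

By (6), $r_m\in(0,1)$ exactly when $\mu_m\Pi_m<0$. In increasing order of the $\zeta_m$, the signs of $\Pi_m$ are $-,+,-,+$. This leaves three cases.

*Case 1: $0<r_1<1<r_2<r_0<r_3$.* Then

$$S=\Big(\frac1{r_1}-\frac1{r_2}\Big)+\Big(\frac1{r_0}-\frac1{r_3}\Big)>0.$$

*Case 2: $0<r_1<r_0<r_2<1<r_3$.* Then

$$S=\Big(\frac1{r_1}-\frac1{r_0}\Big)+\Big(\frac1{r_2}-\frac1{r_3}\Big)>0.$$

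*Case 3: $r_0<r_1<0<r_2<1<r_3$.* Put $s=-r_1$, $t=-r_0$ and $g=r_3-r_2$. Since the point is not in $\Delta$, we have $\zeta_0+\zeta_3\ge0\ge\zeta_1+\zeta_2$. This says that $g\ge t-s>0$.

The derivative of $1/x-2/(1+x)$ is less than $1/(1+x)^2$ for $x>0$. Hence

$$\varphi(r_0)-\varphi(r_1)<\frac{t-s}{(1+s)(1+t)}<\frac{t-s}{1+t-s}\le\frac g{1+g}<\frac g{r_2r_3}=\varphi(r_2)+\varphi(r_3).$$

Again $S>0$. $\square$

The bound of Lemma 3 is not uniform, but it becomes uniform after two steps. Let $U$ be a union of four small open discs centered at the zeros, in each of which $N$ at least halves the distance to the center. Put $K=\mathbb C\setminus(U\cup\Delta)$. For $f\ge0$ and $w\in K\setminus\Lambda$, define

$$(Lf)(w)=\sum_{z\in K,\ N(z)=w}\frac{f(z)}{|\det N'(z)|}.$$

**Lemma 4.** *There is $\theta_0<1$ such that $L^2\rho\le\theta_0\rho$ on $K\setminus\Lambda$.*

**Proof.** By (14), $L\rho\le\vartheta\rho$ and

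$$L^2\rho(w)\le\rho(w)\,\vartheta(w)\cdot\frac12\sum_{z\in K,\ N(z)=w}\vartheta(z).$$

Suppose that the lemma is false. By Lemma 3, there are then points $w_n\in K\setminus\Lambda$, each with two preimages in $K$, such that $\vartheta$ tends to $1$ at $w_n$ and at both preimages. We pass to subsequences without further comment.

*Behavior on the lines.* On $\Lambda_{ij}$ we have $F(z)=(z-P_k)(z-P_l)$, because both sides have the same zeros and the same quadratic part. Likewise, $G_i=G_j$ is a quadratic on this line that vanishes at $P_k$ and $P_l$.

Consequently, $r_i=r_j=0$ on the open segment $P_kP_l$, and $r_i=r_j=1$ on the two open *rays* that extend it. On these rays $r_k,r_l\ne1$, since three equal coordinates occur only at a zero of $F$. By (6), $r_m=1$ occurs only on rays.

We shall use the following fact.

$(*)$ If $z_n\in K\setminus\Lambda$, $z_n\to z\in\mathbb C$ and $\vartheta(z_n)\to1$, then $z$ lies on a ray.

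Indeed, Lemma 3 and continuity give $z\in\Lambda$, so $\rho(z_n)\to\infty$ by (12). If $z$ were on no ray, then (13) would stay bounded and $\vartheta(z_n)$ would tend to $0$.

*Case 1: $w_n\to w\in\mathbb C$.* By $(*)$, $w$ lies on a ray of some $\Lambda_{ij}$. One of the points $w\pm\sqrt{(w-P_k)(w-P_l)}$ lies in the open segment $P_kP_l$. Let $z_n$ be the preimage of $w_n$ that tends to it.

Then $r_i(z_n)$ and $r_j(z_n)$ tend to $0$, while $r_k(z_n)$ and $r_l(z_n)$ stay bounded. By the first formula in (14), $\rho_k(z_n)$ and $\rho_l(z_n)$ are $o(\rho_i(z_n))$. Now (12) and (13) give $\vartheta(z_n)\to0$, a contradiction.

*Case 2: $w_n\to\infty$.* The two preimages have sum $2w_n$ and product $w_n^2-F(w_n)=O(|w_n|)$. So one of them, $z_n$, tends to a finite point $z$. Necessarily $D(z)=0$, and by $(*)$ the point $z$ lies on a ray of some $\Lambda_{ij}$.

At $z$ we have $G_i=G_j=M$ and $G_k+G_l=-2M$. Dividing (6) for the index $k$ by $G_k-M$, we get

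$$\tfrac12(G_k-G_l)=\mu_k(\zeta_k-\zeta_i)(G_k-G_l).$$

On $\Lambda_{ij}$, the affine function $\mu_k(\zeta_k-\zeta_i)$ equals $\frac12$ only at the midpoint of $P_kP_l$. Hence $G_k=G_l=-M$ at $z$, and $z$ is the point $\Lambda_{ij}\cap\Lambda_{kl}$.

Let $d_n$ and $d_n'$ be the distances from $z_n$ to $\Lambda_{ij}$ and $\Lambda_{kl}$. Consider the sum

$$(1-\vartheta)\rho=\sum\sigma_m(1-|r_m|)\rho_m$$

at $z_n$. The terms with indices $i$ and $j$ are bounded. Since $|\Pi_k/\Pi_l|\to1$, the other two terms add up to $(1/\mu_k+1/\mu_l+o(1))/|\Pi_k|$. This is at least $c/d_n'$, because $1/\mu_k+1/\mu_l>0$.

Also $\rho(z_n)\le C(1/d_n+1/d_n')$. So $\vartheta(z_n)\to1$ forces $d_n/d_n'\to0$. In other words, $z_n$ approaches $z$ tangentially to $\Lambda_{ij}$.

The derivative of $F$ along $\Lambda_{ij}$ vanishes at the midpoint of $P_kP_l$, so $D$ vanishes there. The point $z$ is therefore a simple zero of the quadratic $D|_{\Lambda_{ij}}$, and $|D(z_n)|\ge c|z_n-z|$.

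Each polynomial $G_m^2-M^2$ vanishes at $z$. By (8), all the differences $G_m(w_n)-M(w_n)$ are then bounded. So are the differences of the coordinates $\zeta_m(w_n)$, which contradicts $w_n\to\infty$. $\square$

### 2.3. The Convergence Theorem

Let $\omega(z)=(1+|z|)^{-3}$, and let $\nu$ be the finite measure with density $\omega$. On bounded sets it is comparable to area.

**Theorem 1.** *Suppose that $(H_1)$ and $(H_2)$ hold. Then the following assertions hold for each of the methods (2) and (3).*

*(i) For almost every starting point in $\mathbb R^2$, the iterates are well defined and converge to a zero of $F$.*

*(ii) For every neighborhood $V$ of the set of zeros there are $C>0$ and $\theta\in(0,1)$, depending on $F$ and $V$, such that for all $n$*

$$\nu\{z:\ \text{the $n$-th iterate of $z$ is undefined or lies outside }V\}\le C\theta^n.$$

*(iii) There is $\kappa>0$, depending on $F$, such that every bounded subset of $E$ has upper box-counting dimension at most $2-\kappa$.*

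**Proof.** By (4), it suffices to consider $N$. Choose $U\subset V$ as above. Let $K_n$ be the set of points whose iterates of orders $0,\dots,n$ are defined and lie in $K$. The change of variables formula gives

$$\nu(K_n)=\int_KL^n\omega. \tag{15}$$

We first check that $L\omega\le C\omega$. On $K$ we have $M(w)\ge c(1+|w|)^2$, so by (7) the estimate is clear for bounded $w$.

For large $w$, the possible preimages are $z_+=2w+O(1)$ and $z_-=O(1)$. For the first, $1/|\det N'(z_+)|=O(1)$ and $\omega(z_+)\le C\omega(w)$. For the second, Cramer's rule applied to (2) gives $|D(z_-)|\le C/|w|$, so $1/|\det N'(z_-)|\le C|w|^{-3}$. This proves the estimate.

Put $h=\rho^{1-\tau}\omega^\tau$ with $0<\tau<1$. Hölder's inequality and Lemma 4 yield

$$L^2h\le(L^2\rho)^{1-\tau}(L^2\omega)^\tau\le\theta_0^{1-\tau}C^{2\tau}h.$$

Fix $\tau$ so small that the last factor $\theta^2:=\theta_0^{1-\tau}C^{2\tau}$ is less than $1$. Since each $\Pi_m$ is a cubic, (12) gives $\rho\ge c\omega$, and so $h\ge c\omega$.

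The function $h$ is integrable. Indeed, under central projection onto a hemisphere, $\nu$ is comparable to spherical area. Moreover, $|\Pi_m|\omega$ is comparable to the absolute value of a product of three independent linear forms. The power $-(1-\tau)$ of such a product is integrable on the sphere.

The sets $K_n$ decrease, so (15) now gives

$$\nu(K_n)\le C\theta^n. \tag{16}$$

By (7), $N$ is a local diffeomorphism away from the circle $\{D=0\}$ and the zeros. Hence the points whose orbit breaks down form a null set. By Lemma 2, an orbit that leaves $K$ enters $U$ within a fixed number of further steps, and it then stays there and converges. This proves (i) and (ii).

For (iii), note from (11) that $N$ is given by cubic forms in homogeneous coordinates. Take $D$ and the polynomials that define the sides of $\Delta$ and the boundary circles of $U$. Homogenize them and compose them with the iterates of orders $0,\dots,n$ of this cubic map. The resulting polynomials are nonzero, their product $q_n$ has degree at most $C3^n$, and their signs determine membership in $K_n$.

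Every point of $E$ lies in $K_n$ or in $\{q_n=0\}$. A point within distance $\delta$ of $E$ therefore lies in $K_n$ or within distance $\delta$ of $\{q_n=0\}$.

By Wongkew's theorem [15], the $\delta$-neighborhood of the zero set of a nonzero polynomial of degree $d$ has area at most $C(d\delta+d^2\delta^2)$ in a fixed disc. Take $\delta=(\theta/3)^n$. Together with (16), this bounds the area of the $\delta$-neighborhood of $E$ in that disc by

$$C\theta^n=C\delta^\kappa,\qquad \kappa=\frac{\log\theta}{\log(\theta/3)}>0.$$

Assertion (iii) follows. $\square$

**Remark 2.** Convergence in $U$ is at least quadratic. Choose the starting point at random, with a bounded density of bounded support. By (ii), the error is below a small tolerance $\epsilon$ after $C(1+\log(1/\beta))+\log_2\log(1/\epsilon)$ steps, with probability at least $1-\beta$.

## 3. Attracting Cycles for Solutions in Convex Position

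Consider the weakly coupled system

$$F_{\varepsilon,\eta}(x,y)=\big(x^2+\varepsilon y-1,\ y^2+\eta x-1\big). \tag{17}$$

For small $\varepsilon$ and $\eta$, it has four simple real zeros, close to $(\pm1,\pm1)$.

**Theorem 2.** *For every sufficiently large integer $n$ there are $\varepsilon,\eta>0$, both of order $2^{-n}$, such that the Newton map of (17) has a cycle of exact period $2n$ with both multipliers equal to zero.*

*Every quadratic system close enough to such a system has four real solutions in convex position, and both methods (2) and (3) have an attracting cycle that contains no solution. In particular, $E$ has nonempty interior.*

**Proof.** Write $F=(f,g)$. If $F'(z)$ is invertible, Taylor's formula shows that $N(z)=(x,y)$ exactly when

$$z=\big(x\pm\sqrt{f(x,y)},\ y\pm\sqrt{g(x,y)}\big) \tag{18}$$

for some choice of signs. We build the cycle backwards from two halves, with the roles of $x$ and $y$ exchanged in the second half.

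*Step 1: a backward half-orbit.* Put $Y=\varepsilon y$. Given $(s,u)$, define

$$x_0=u,\qquad Y_0=1+s^2-u^2,\qquad x_1=u+s,$$

$$x_{i+1}=x_i+\sqrt{x_i^2+Y_i-1}\quad(i\ge1),\qquad Y_{i+1}=Y_i+\sqrt{Y_i^2+\varepsilon^2(\eta x_i-1)}\quad(i\ge0).$$

Each of these steps is of the form (18).

For $u=\varepsilon=\eta=0$ and $s\in[-\frac12,0]$, all radicands are positive. In this case $Y_i=2^i(1+s^2)$ and $x_2=s+\sqrt{3s^2+1}>0$. For $i\ge2$, the sequence $2^{-i}x_i$ increases, with increments $O(2^{-i})$.

The increments of $2^{-i}(x_i,Y_i)$ remain $O(2^{-i})$ for complex parameters, as long as both entries stay in a compact subset of the right half-plane. Choose an index beyond which the sum of these bounds is small, and use continuity for the earlier steps. It follows that

$$2^{-i}(x_i,Y_i)\to(A,B)$$

uniformly for $(s,u,\varepsilon,\eta)$ in a complex neighborhood of $[-\frac12,0]\times\{0\}^3$. The limits are holomorphic. Put $a(s)=A(s,0,0,0)>0$.

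For $u=\varepsilon=\eta=0$, differentiation in $s$ gives

$$x_2'=1+\frac{3s}{\sqrt{3s^2+1}},\qquad x_{i+1}'=\Big(1+\frac{x_i}{R_i}\Big)x_i'+\frac{2^is}{R_i},\qquad R_i=\sqrt{x_i^2+Y_i-1}.$$

The product of the factors $\frac12(1+x_i/R_i)$ over $i\ge2$ converges to a positive number, since $x_i/R_i=1-O(2^{-i})$. Also, $x_2'$ is positive at $s=0$ and negative at $s=-\frac12$. Hence $a'(0)>0>a'(-\frac12)$. Fix $s_+\in(-\frac12,0)$ with $a'(s_+)>0$, and put $I=[-\frac12,s_+]$.

*Step 2: closing the orbit.* Put $\varepsilon=2^{-n}e$ and $\eta=2^{-n}h$. Let $z_i=(x_i,Y_i/\varepsilon)$ for $i<n$. In the last step, take the negative square root in the second coordinate:

$$z_n=(x_n,v),\qquad v=\frac{\varepsilon(1-\eta x_{n-1})}{Y_n}. \tag{19}$$

Define $H_n(s,u,e,h)=(\eta x_n,v)$ and $\Phi(s,u)=(1+s^2-u^2,u)$. By Step 1,

$$H_n\to\big(hA(s,u,0,0),\,0\big) \tag{20}$$

locally uniformly for complex arguments. The derivatives therefore converge as well.

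Start the first half from $(0,u_1)$. Start the second half from $(s,u_2)$ with $s\in I$, exchanging $x$ with $y$ and $\varepsilon$ with $\eta$. The halves form a closed chain when

$$H_n(0,u_1,e,h)=\Phi(s,u_2),\qquad H_n(s,u_2,h,e)=\Phi(0,u_1). \tag{21}$$

The limit of (21) has the solution

$$u_1=u_2=0,\qquad e=\frac1{a(s)},\qquad h=\frac{1+s^2}{a(0)}. \tag{22}$$

Its Jacobian with respect to $(u_1,u_2,e,h)$ has determinant $\pm a(0)a(s)\ne0$. By the implicit function theorem, for large $n$ the system (21) has a real solution that is continuous in $s\in I$ and tends uniformly to (22).

We check that $F'$ is invertible along the chain. By (19),

$$4^nu_1\to\frac h{2(1+s^2)},\qquad 4^nu_2\to\frac{e(1-s^2)}2,$$

and both limits are positive. In the notation of Step 1, each half therefore has $|x_i|\ge c4^{-n}$ and $Y_i\ge\frac12$ for $i<n$.

In the first half, $\varepsilon\det F'(z_i)=4x_iY_i-\varepsilon^2\eta$. This is nonzero, since $\varepsilon^2\eta=O(8^{-n})$. The second half is symmetric.

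So the chain, read in reverse, is a cycle of $N$. Exactly one of its $2n$ points has $|y|=O(4^{-n})$, so the period is $2n$.

*Step 3: the multipliers.* Keep $u_1,e,h$ fixed, and start the first half from $(t,u_1)$ with $t$ near $0$. In the coordinates $(\varepsilon y,x)$, the point $z_0$ is $\Phi(t,u_1)$, so its $t$-derivative vanishes at $t=0$. In the coordinates $(x,y)$, the $t$-derivative of $z_1$ at $t=0$ is $k=(1,0)$.

Thus $N'(z_1)k=0$. The range of $N'(z_1)$ is spanned by $\partial_u\Phi=(-2u_1,1)$ in the coordinates $(\varepsilon y,x)$.

Since $s\ne0$, the map $\Phi$ is locally invertible at $(s,u_2)$. Define $\tilde s(t)$, $\tilde u(t)$ and a curve $\Gamma=(\Gamma_1,\Gamma_2)$, in the coordinates $(\varepsilon y,x)$, by

$$\Phi(\tilde s(t),\tilde u(t))=H_n(t,u_1,e,h),\qquad \Gamma(t)=H_n(\tilde s(t),\tilde u(t),h,e).$$

Then $\Gamma(0)=z_0$ and $N^{2n-1}(\Gamma(t))=z_1(t)$. Hence $(N^{2n-1})'(z_0)\Gamma'(0)=k$.

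It follows that $(N^{2n})'(z_0)$ annihilates the nonzero vector $\Gamma'(0)$, and that its range lies in the span of $(-2u_1,1)$. Its square is therefore zero whenever

$$T_n(s):=\Gamma_1'(0)+2u_1\Gamma_2'(0)=0.$$

By (20), $\tilde u'(0)\to0$ and $2s\,\tilde s'(0)\to ha'(0)$. Applying (20) once more, we get

$$T_n(s)\to\frac{e\,h\,a'(0)\,a'(s)}{2s}$$

uniformly on $I$, with $e$ and $h$ given by (22). This limit has opposite signs at the two endpoints of $I$. For large $n$, the continuous function $T_n$ thus has a zero. This proves the first assertion.

Attracting cycles and simple real zeros persist under small changes of the coefficients. By (4), the cycle also gives attracting cycles of $J$. $\square$

**Corollary 1.** *Let $d_1,\dots,d_r$ be positive integers, at least two of which exceed $1$. There is a nonempty open set of real polynomial systems of these degrees in $\mathbb R^r$ that have $d_1\cdots d_r$ simple real solutions and for which Newton's method has an attracting cycle containing no solution.*

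**Proof.** Assume that $d_1,d_2\ge2$, and take a system from Theorem 2. By Remark 1, which applies to any four zeros with no three collinear, we may write each equation as a product of two affine factors. Add the equations $x_j=0$ for $3\le j\le r$.

Raise the degrees to $d_i$ by multiplying by affine factors close to the constant $1$. Then perturb all the factors slightly into general position. The attracting cycle persists. Each choice of one factor from every equation gives a different simple real solution. Both properties are open. $\square$

## 4. Examples

**Example 1 (harmonic polynomials).** Let $F(z)=z^2+\beta\bar z+\gamma$ have four zeros. The three pairs of lines through these zeros have harmonic quadratic parts, so each pair is perpendicular. Each zero is then the orthocenter of the other three, and $(H_2)$ follows. Thus Theorem 1 applies to the harmonic Newton method [16] for every such polynomial.

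**Example 2 (a saddle cycle).** Take $F(z)=z^2+2\bar z$, that is,

$$x^2-y^2+2x=0,\qquad 2xy-2y=0.$$

The solutions are $(0,0)$, $(-2,0)$ and $(1,\pm\sqrt3)$. The Newton equation for $w=N(z)$ is $z^2-2zw=2\bar w$.

With $j=e^{2\pi i/3}$, every nonzero solution of $(1-2j)z^2=2\bar j\bar z$ satisfies $N(z)=jz$ and $|z|^2=4/7$. This gives a cycle of period three. The eigenvalues $\lambda$ of $\bar jN'(z)$ satisfy $4(\lambda^2+3\lambda+3)=7\lambda^2$, so the multipliers of the cycle are $(2\pm2\sqrt2)^3$.

The cycle is a saddle. So in Theorem 1 the map $N$ need not be expanding on $E$.

**Example 3 (the two ellipses of [3]).** The system

$$x^2+4y^2=4,\qquad 4x^2+y^2=4$$

is equivalent to $x^2=y^2=4/5$. For methods (2) and (3), its divergence set is the union of the two axes and has dimension one. By Theorem 2, arbitrarily small changes of the coefficients produce systems that still have four real solutions, but whose divergence set contains an open set and has dimension two.

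## 5. Conclusions

For two real quadratic equations with four real solutions, the global behavior of the Newton and Jarratt methods depends on the position of the solutions. In nonconvex position both methods converge almost everywhere, with an exponential tail for the number of iterations and a divergence set of dimension less than two. In convex position they can fail on open sets, even arbitrarily close to the uncoupled test system. Good behavior on that test system therefore does not certify good behavior on nearby coupled systems.

Several questions remain open. The constants $\theta$ and $\kappa$ come from a compactness argument and are not explicit. We have not determined which convex quadrilaterals carry attracting cycles, or whether these quadrilaterals are dense among the convex ones. Finally, the results for Jarratt's method rest on the identity (4). They do not cover the third substep of the family in [2,3] or its other parameter values.
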